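# Which gate sets have backpropagation scaling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models can be trained only if a gradient costs little more than a function value. For parameterised quantum circuits, this scaling is known for certain circuits built from blocks of commuting gates, and it has been unclear how much of that structure is necessary. Here we answer this question for every gate set, in the setting of unbiased estimators and arbitrary input states. We first show that any gradient method using the input circuit or its inverse $k$ times can be replaced by one measurement on one copy of the input, with second moments larger by a factor $O(k^4)$. We then determine the optimal single-shot cost of every gate set, up to universal constants, by a formula in the highest weights of its dynamical Lie algebra. For Pauli gates the cost is $\Theta(\sqrt D)$, where $D$ is the largest number of commuting blocks in a connected component of the algebra. It is attained at any depth with one extra qubit and a classical backward pass. Commuting-block structure is therefore necessary, as well as sufficient, for all circuits over a Pauli gate set to have cheap gradients.

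## 1 Introduction

Backpropagation returns all derivatives of a neural network for the price of a few evaluations. The parameter-shift rule for quantum circuits instead uses separate experiments for each parameter. Anyone designing a quantum model would therefore like to know which gates can be composed freely without making the gradient expensive.

Bowles, Wierichs and Park [1] gave the first examples. They showed that a single circuit estimates the whole gradient when the generators are commuting Pauli products. If the circuit consists of $B$ commuting blocks, any two of which commute or anticommute, then $2B-1$ circuits suffice. They asked how expressive such models can be, suggested large anticommuting sets as a next step, and left particle-conserving gates unresolved.

Several works have made progress since. Chinzei et al. [2] described commuting-block circuits by stabilisers and logical operators. For deep Pauli circuits they proved a trade-off between the dimension of the dynamical Lie algebra (DLA) and the number of exactly commuting gradient operators, and they posed the case of general generators as an open problem. Exact commutation is not needed for a joint estimate, however, so this trade-off does not bound all estimators. Heidari, Mozakka and Szpankowski [3] gave gradient algorithms for DLAs of polynomial dimension. Abbas et al. [4] exhibited a circuit that is hard for single-copy methods, and showed that shadow tomography uses few copies if bias is allowed. To our knowledge, no condition on a general gate set was known to be both necessary and sufficient.

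In this work we give such a condition, in three steps.

- For each individual circuit, quantum memory and coherent access to the input reduce the overhead of unbiased estimation at most polynomially (Sec. 3). Chen, Gong and Zhou [5] proved a related bound for joint measurements on copies. Ours also covers the preparation unitary and its inverse, and so includes methods based on amplitude estimation.
- For arbitrary Hermitian generators, we compute the optimal single-shot cost up to universal constants (Sec. 4).
- For Pauli generators, we attain this cost with an efficient algorithm and prove a converse to the construction of [1], using circuits of polynomial size (Sec. 5).

Sec. 6 applies the results to the gate sets discussed in [1].

## 2 The cost of an unbiased gradient

We consider cost functions

$$C(\theta)=\langle0|V^\dagger U^\dagger\mathcal H\,UV|0\rangle,\qquad U=e^{-i\theta_nG_n}\cdots e^{-i\theta_1G_1},$$

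with Hermitian $G_j$ and $\mathcal H$ of norm at most one. All systems and workspaces are finite dimensional. The gates and the observable are known, while $V$ is an arbitrary black box. Both $V$ and $\mathcal H$ may act on registers that the gates leave idle, and $V$ may act on one further qubit that $\mathcal H$ also ignores.

Backpropagation scaling in the sense of [1] asks for an unbiased gradient with elementwise variance $O(1/M)$, using $O(\log n)$ times the resources of $M$ shots. By averaging, it is enough to consider $M=1$. We define the *overhead* of such a method as the maximum number of calls it makes to $V$ and $V^\dagger$ to reach variance $O(1)$.

Let $W_j$ be the product of the gates after gate $j$. Then $\partial_jC=\langle0|V^\dagger\Gamma_jV|0\rangle$, where

$$\Gamma_j=U^\dagger\, i[X_j,\mathcal H]\,U,\qquad X_j=W_jG_jW_j^\dagger .$$

A Hadamard test controlled on the observable (cf. [6]) rewrites this as

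$$\Gamma_j=2J^\dagger(\sigma_x\otimes X_j)J,\qquad J\psi=\tfrac1{\sqrt2}\big(|0\rangle\otimes U\psi+i|1\rangle\otimes\mathcal HU\psi\big),\tag{1}$$

with $\|J\|\le1$.

**Definition (single-shot cost).** A POVM $E$ on $\mathbb R^q$ is *unbiased* for Hermitian operators $A=(A_1,\dots,A_q)$ if $\int y_j\,dE=A_j$ for all $j$. We set

$$v(A)=\inf_{E\text{ unbiased}}\ \max_j\Big\|\int y_j^2\,dE\Big\|.$$

For a finite set $\mathcal G$ of generators, $v(\mathcal G)$ is the supremum of $v(\Gamma)$ over all circuits with generators in $\mathcal G$, all parameters and all observables.

Since $|\partial_jC|\le2$, the number $v(\Gamma)$ differs from the best worst-case variance by at most 4. We use the following rules, proved in App. A. Throughout, $\tau$ is the normalised trace.

**Lemma 1.**

(a) *$\sqrt v$ is subadditive and $v(cA)=c^2v(A)$ for real $c$. The cost does not increase if we transpose all $A_j$, tensor them with a fixed Hermitian contraction, or delete some of them.*

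(b) *If $E$ is unbiased for $A$ and $L$ is linear, then $v(L^\dagger AL)\le\|L\|^2\max_j\|L^\dagger(\int y_j^2dE)L\|$. In particular $v(L^\dagger AL)\le\|L\|^4v(A)$.*

(c) *$v(A)\le3\max_j\operatorname{tr}A_j^2$.*

(d) *If Hermitian $B_j$ satisfy $\|\sum_jz_jB_j\|^2\le\Lambda|z|^2$ for all $z\in\mathbb R^q$, then $\sum_j\tau(B_jA_j)\le\sqrt{\Lambda\, q\,v(A)}$.*

Part (c) is the classical-shadow bound of [7], and (d) is a moment version of the single-copy arguments in [8]. Equation (1) with (a) and (b) gives

$$v(\Gamma)\le4\,v(X_1,\dots,X_n).\tag{2}$$

We also need the calculation behind Clifford and fermionic shadows [7, 9].

**Lemma 2.** *Let $\Omega$ be a set of distinct Pauli products. Let $\mathcal A\subseteq\Omega$ be a random commuting subset that contains each element with probability $p$ and each commuting pair with probability $p'$. Measure $\mathcal A$, obtaining outcomes $o_Q$. For $X=\sum_Qx_QQ$, the estimator $p^{-1}\sum_{Q\in\mathcal A}x_Qo_Q$ is unbiased and has second-moment operator*

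$$\frac{|x|^2}{p}+\frac{p'}{p^2}\big(X^2-|x|^2\big).\tag{3}$$

*Proof.* Unbiasedness is immediate. In the square, the diagonal terms give $|x|^2/p$. The others give $p'/p^2$ times the sum of $x_Qx_{Q'}QQ'$ over ordered commuting pairs $Q\ne Q'$. This sum equals $X^2-|x|^2$, because anticommuting pairs cancel in $X^2$. ∎

## 3 Reduction to a single shot

The estimators of [1] measure one run of the circuit at a time. Our first result shows that this restriction costs at most a polynomial in the overhead.

**Theorem 1.** *Fix a circuit and its parameters. Suppose an algorithm makes at most $k\ge1$ calls to $V$ and $V^\dagger$, possibly controlled, with arbitrary operations in between. Suppose that for every $V$ its output satisfies*

$$|\mathbb E\hat g_j-\partial_jC|\le\beta,\qquad\mathbb E\hat g_j^2\le\sigma^2\qquad\text{for all }j.$$

*Then there are Hermitian $\Gamma_j'$ with*

$$\|\Gamma'_j-\Gamma_j\|\le3k^2\beta,\qquad v(\Gamma')\le64k^4\sigma^2 .$$

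*In particular, an unbiased algorithm gives $v(\Gamma)\le64k^4\sigma^2$.*

*Proof.* We run the algorithm on inputs close to a known state and extract a measurement from its second-order response.

Let $\mathcal K$ be the Hilbert space of the circuit, embedded as the subspace in which the ignored qubit is $|1\rangle$. Let $|\bot\rangle$ be the all-zero state. For $z\in\mathcal K$ put

$$K_z=|z\rangle\langle\bot|-|\bot\rangle\langle z|,\qquad V=e^{K_z}.$$

After deferring measurements, the algorithm is unitary. Each call has the form $\exp(Z\otimes K_z)$, where $Z$ acts on the other registers and has eigenvalues in $\{0,\pm1\}$. The output comes from measuring commuting Hermitian operators $\hat g_j$ on the final state $\Psi(z)$, and $\|\hat g_j\Psi(z)\|\le\sigma$.

Let $f_j(z)=\langle\Psi(z)|\hat g_j|\Psi(z)\rangle$. Write $\langle z|\Xi_j|z\rangle$ for the part of its Taylor series at zero that is linear in both $z$ and $\bar z$. We define $\Gamma'_j=f_j(0)I+\Xi_j$.

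*Bias.* Fix a unit vector $z$. The true derivative at $V=e^{tK_z}$ is $\langle0|\Gamma_j|0\rangle\cos^2t+\langle z|\Gamma_j|z\rangle\sin^2t$. Subtracting it from $f_j(tz)$ leaves a trigonometric polynomial $b(t)$ of degree at most $2k$, bounded by $\beta$. Bernstein's inequality gives $|b''(0)|\le4k^2\beta$. The average of $b(0)+b''(0)/2$ over the phase of $z$ is $\langle z|\Gamma_j'-\Gamma_j|z\rangle$. This proves the first claim.

*Second moments.* The first-order part of $\Psi$ is a sum of $k$ terms, each with one insertion of $Z\otimes K_z$. It therefore equals $Az+A'\bar z$ for linear maps with $\|A\|,\|A'\|\le k$. Let $T(z)$ be the part of $\Psi$ that is linear in both $z$ and $\bar z$, and put $u_j=\hat g_j\Psi(0)$. Then

$$\langle z|\Xi_j|z\rangle=\langle Az|\hat g_j|Az\rangle+\langle A'\bar z|\hat g_j|A'\bar z\rangle+2\operatorname{Re}\langle u_j|T(z)\rangle.\tag{4}$$

For unit $z$, the vector $\hat g_j\Psi(tz)$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality, applied to $z$ and to $iz$, gives $\|\hat g_j(Az\pm A'\bar z)\|\le k\sigma$. Hence $\|\hat g_jA\|,\|\hat g_jA'\|\le k\sigma$. The first two terms of (4) are the quadratic forms of $A^\dagger\hat g_jA$ and $(A'^\dagger\hat g_jA')^T$. By Lemma 1(a,b), each of these tuples has $\sqrt v\le k^2\sigma$.

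The second-order part of $\Psi$ is a sum over pairs of insertions with total weight $\binom k2+\frac k2=\frac{k^2}2$. Each pair contributes $-T_1-T_2$ to $T$, where

$$T_1=W''(Z\otimes|\bot\rangle\langle z|)W'(Z\otimes|z\rangle\langle\bot|)\Phi,$$

$$T_2=W''(Z\otimes|z\rangle\langle\bot|)W'(Z\otimes|\bot\rangle\langle z|)\Phi,$$

for unitaries $W',W''$ and a unit vector $\Phi$, all independent of $z$.

We can write $T_1=(I\otimes\langle z|)Lz$ for a contraction $L:\mathcal K\to\mathcal W\otimes\mathcal K$, where $\mathcal W$ is the full workspace. Adjoin a unit vector $e$ orthogonal to $\mathcal W$ and set

$$\tilde Lz=e\otimes z+Lz,\qquad F_j=|e\rangle\langle u_j|+|u_j\rangle\langle e|.$$

Then $2\operatorname{Re}\langle u_j|T_1\rangle$ is the quadratic form of $\tilde L^\dagger(F_j\otimes I)\tilde L$. We have $\|\tilde L\|^2\le2$ and $\operatorname{tr}F_j^2\le2\sigma^2$, so Lemma 1 gives $\sqrt v\le2\sqrt6\,\sigma$ for this tuple.

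Next, $T_2=W''(Y\otimes|z\rangle\langle z|)\Phi$ for a contraction $Y$. Thus $\langle u_j|T_2\rangle=\langle z|S_j|z\rangle$, where $S_j$ is a compressed partial trace of $(Y\otimes I)|\Phi\rangle\langle u_j|W''$. Its trace norm is at most $\sigma$. By Lemma 1(c), the tuple $S_j+S_j^\dagger$ has $\sqrt v\le2\sqrt3\,\sigma$.

Finally $|f_j(0)|\le\sigma$. Subadditivity now gives

$$\sqrt{v(\Gamma')}\le\sigma+2k^2\sigma+(\sqrt6+\sqrt3)k^2\sigma\le8k^2\sigma.\qquad∎$$

## 4 Arbitrary gate sets

We identify the DLA of $\mathcal G$ with a space of Hermitian operators. It is the sum of its centre and simple ideals $\mathfrak g_a$ of dimensions $d_a$. Write $G^a$ for the component of $G$ in $\mathfrak g_a$. We use the invariant inner product on $\mathfrak g_a$ for which long roots have squared length 2. For $\mathfrak{su}(m)$ this is $|X|^2=\operatorname{tr}X^2$ on $m\times m$ matrices. The representation theory we need can be found in [10].

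The space on which the gates act splits into irreducible *sectors* $\bigotimes_aR_{\lambda_a}$, where $R_\lambda$ has highest weight $\lambda$. The centre acts by scalars on each sector. Expanding $\lambda=\sum_im_i\omega_i$ in fundamental weights, we define

$$\ell(\lambda)=\max\{|\omega_i|^2:m_i>0\},\qquad\ell(0)=0,$$

and

$$\kappa(\mathcal G)=\max_{G\in\mathcal G}\ \max_{\text{sectors}}\ \sum_a\ell(\lambda_a)\,|G^a|^2 .\tag{5}$$

For $\mathfrak{su}(m)$ one has $|\omega_i|^2=i(m-i)/m$. So $\ell$ is roughly the number of rows of the Young diagram, when this number is at most $m/2$.

**Theorem 2.** *There is a universal constant $c$ such that every finite set of Hermitian generators of norm at most one satisfies*

$$\frac{\kappa(\mathcal G)}{512}\le v(\mathcal G)\le c\,\big(1+\kappa(\mathcal G)\big).$$

The upper bound rests on a joint measurement of a whole simple Lie algebra, which we construct in App. B.

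**Lemma 3.** *Let $\pi$ be an irreducible representation of a compact simple Lie algebra, with highest weight $\lambda$. Let $w(X)$ be the largest eigenvalue of $\pi(X)$ minus the smallest. There is a POVM whose outcome is a linear functional $y$ such that, for all $X$,*

$$\int y(X)\,dE=\pi(X),\qquad\int y(X)^2dE-\pi(X)^2\preceq c'\big(\ell(\lambda)|X|^2+w(X)^2\big),$$

*where $c'$ is universal.*

We call the left side of this inequality the *noise*. Noises add when we measure tensor factors independently and add the outcomes. A bound on the noise also survives compression to an invariant subspace.

*Proof of Theorem 2, upper bound.* Measure the sector, and apply Lemma 3 to each of its factors. Add the outcomes and the known central term to estimate $X_j$. Conjugation gives $|X_j^a|=|G_j^a|$. The widths $w(X_j^a)$ add up to the spectral width of $X_j$ on the sector, which is at most 2. The second moment is therefore at most $1+c'(\kappa+4)$, and (2) finishes the proof.

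*Lower bound.* Assume $\kappa>0$, and fix a generator $G$ and a sector $\mathcal S$ attaining (5). Below, $a$ runs over the nonzero terms of that sum. We build test operators for Lemma 1(d), and then a circuit to test.

For each $a$, choose a fundamental weight $\omega$ occurring in $\lambda=\lambda_a$ with $|\omega|^2=\ell(\lambda)$. Since $\lambda-\omega$ is dominant, $R_\lambda$ embeds in $R_\omega\otimes R_{\lambda-\omega}$. Let $B_a(Y)$ be the compression of $\pi_\omega(Y)\otimes I$ to $R_\lambda$. It is traceless, because a simple algebra has no nonzero invariant linear functional. All weights of $R_\omega$ have length at most $|\omega|$, so

$$\|B_a(Y)\|\le\sqrt{\ell(\lambda_a)}\,|Y|.\tag{6}$$

The quadratic form $\tau(B_a(Y)\pi_\lambda(Y))$ is invariant, and hence a multiple of $|Y|^2$. To find the multiple, sum over an orthonormal basis. The Casimir operator on $R_\nu$ is $c_\nu=\langle\nu,\nu+2\rho\rangle$, with $\rho$ the half-sum of positive roots. The sum therefore equals

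$$c_\omega+\tfrac12(c_\lambda-c_\omega-c_{\lambda-\omega})=c_\omega+\langle\omega,\lambda-\omega\rangle\ge c_\omega .$$

For the classical algebras of rank $r$, the fundamental weights have the following values.

| Type | $\lvert\omega_i\rvert^2$ | $c_{\omega_i}/\lvert\omega_i\rvert^2$ |
|---|---|---|
| $A_r$ | $i(r+1-i)/(r+1)$ | $r+2$ |
| $B_r$, $i<r$ | $i$ | $2r+1-i$ |
| $C_r$ | $i/2$ | $2r+2-i$ |
| $D_r$, $i\le r-2$ | $i$ | $2r-i$ |
| spin weights of $B_r$; of $D_r$ | $r/4$ | $2r+1$; $2r-1$ |

Every ratio is at least $r+2$, while $d_a\le2r^2+r$. For exceptional algebras the ratio is at least 1 and $d_a\le248$. In all cases $c_\omega\ge|\omega|^2\sqrt{d_a}/16$, and so

$$\tau\big(B_a(Y)\pi_\lambda(Y)\big)\ge\frac{\ell(\lambda_a)|Y|^2}{16\sqrt{d_a}}.\tag{7}$$

Every element $g$ of the connected group of the DLA is a finite product of gates [11]. Its adjoint group is the product of the compact adjoint groups of the ideals. Under the Haar measure of this product, the vector

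$$\xi(g)=\bigoplus_a\sqrt{d_a}\,\frac{(gGg^\dagger)^a}{|G^a|}$$

has mean zero and identity covariance, by Schur's lemma and independence. The law of large numbers gives $g_1,\dots,g_q$ with $\sum_j\xi(g_j)\xi(g_j)^T\preceq2qI$. Put

$$Y_j=g_jGg_j^\dagger,\qquad\tilde B_j=\sum_a\sqrt{d_a}\,B_a(Y_j^a).$$

By (6) and Cauchy–Schwarz,

$$\Big\|\sum_jz_j\tilde B_j\Big\|^2\le\kappa\,\Big|\sum_jz_j\xi(g_j)\Big|^2\le2q\kappa|z|^2.$$

By (7), $\tau(\tilde B_jY_j)\ge\kappa/16$ on $\mathcal S$. Here the terms involving different ideals or the centre vanish by tracelessness.

Now concatenate the segments $g_je^{-i\theta_jG}g_j^\dagger$, with $g_j$ and $g_j^\dagger$ written out as gates, and set the middle angles $\theta_j$ to zero. Then $U=I$, and the middle gates have $X_j=Y_j$. Add an idle copy of the system and an idle qubit, and take $\mathcal H=\mathrm{SWAP}\otimes\sigma_y$. For a fixed unit vector $\varphi$, define an isometry on $\mathcal S$ by

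$$L\psi=\tfrac1{\sqrt2}\big(\psi\otimes\varphi\otimes|0\rangle+\varphi\otimes\psi\otimes|1\rangle\big).$$

From $[Y\otimes I,\mathrm{SWAP}]=(Y\otimes I-I\otimes Y)\,\mathrm{SWAP}$ we obtain

$$L^\dagger\Gamma_jL=Y_j|_{\mathcal S}-\langle\varphi|Y_j|\varphi\rangle I .$$

The scalar term has zero overlap with $\tilde B_j$. Lemma 1(b,d) gives $q\kappa/16\le\sqrt{2q^2\kappa\,v(\Gamma)}$, that is, $v(\Gamma)\ge\kappa/512$. ∎

Together with Theorem 1, this classifies gate sets by their overhead.

**Corollary 1.** *The least overhead that suffices for all circuits over $\mathcal G$ lies between $\Omega(\kappa^{1/4})$ and $O(1+\kappa)$. A family of gate sets has bounded overhead at all depths if and only if $\kappa$ is bounded.*

## 5 Pauli gate sets

For Pauli generators we can also control the running time, fix the observable, and keep the hard circuits small.

Let $\mathcal G$ consist of non-identity Pauli products on $N$ qubits. Join two generators when they anticommute, and call the connected components of this graph *components*. The *closure* of a component is the set of Pauli products in its DLA. Two elements of the closure belong to the same *block* if they anticommute with the same elements of it.

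Elements of one block commute, and two blocks either commute or anticommute elementwise. This is the commuting-block condition of [1], and our partition is the coarsest one that satisfies it. Let $D$ be the largest number of blocks in the closure of a component.

**Theorem 3.** *Every Pauli gate set satisfies $\sqrt D/32\le v(\mathcal G)\le12\sqrt D$. For a Pauli observable $\mathcal H$ we have, in addition:*

(a) *The upper bound is attained by running the circuit once and appending a random Clifford circuit on one extra qubit. After preprocessing that is independent of $\theta$, each shot needs $O((n+N)D+N|\mathcal G|+N^3)$ further gates and arithmetic operations.*

(b) *Suppose $\mathcal H$ anticommutes with a generator in a component with $D$ blocks. For every $1\le t\le\sqrt D$ there is a circuit with $\operatorname{poly}(N,t)$ gates, and a choice of parameters, such that $v(\Gamma')\ge t/32$ whenever $\|\Gamma'_j-\Gamma_j\|\le1$ for all $j$.*

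A component that commutes with $\mathcal H$ has no effect on the cost function, so it can be discarded.

**Corollary 2.** *Let $\mathcal G_N$ be Pauli gate sets of polynomial size and $\mathcal H_N$ Pauli observables, with such components discarded. All polynomial-size circuits over $\mathcal G_N$ have polylogarithmic overhead if and only if $D_N=\operatorname{polylog}N$. They all have constant overhead if and only if $D_N=O(1)$.*

*Proof.* Part (a) gives overhead $O(\sqrt D)$. Conversely, take $t=\min\{\sqrt D,N\}$ in (b). The circuit has polynomial size, and Theorem 1 forces $\Omega(t^{1/4})$ calls. ∎

When $n\ge N|\mathcal G|+N^3$, part (a) also bounds the overhead in total running time by $O(D^{3/2})$. The lower bound still holds if the estimator has bias up to $1/(3k^2)$.

### 5.1 Normal form

The following structure underlies the stabiliser description in [2] and the classification of Pauli Lie algebras in [12].

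Represent Pauli products by vectors in $\mathbb F_2^{2N}$ with the symplectic form $\langle\cdot,\cdot\rangle$. Split the span of each component into its radical and a nondegenerate complement of dimension $2b$. The complements are mutually orthogonal. The sum of the radicals is isotropic and orthogonal to all of them. By symplectic Gram–Schmidt, one Clifford unitary therefore brings every generator to the form

$$\pm(\text{a product of }Z\text{'s on a common syndrome register})\otimes Q,$$

where $Q$ acts on a $b$-qubit register belonging to its component.

Fix a component. Its gate with generator $g$ and angle $\pm\pi/4$ acts by conjugation as the transvection $t_g(x)=x+\langle x,g\rangle g$. If $\langle g,h\rangle=1$ then $t_gt_h(g)=h$, so all generators lie in one orbit. This orbit lies in the DLA, and its span is closed under commutators with the generators. It is therefore the closure. Let $\Omega\subseteq\mathbb F_2^{2b}$ be its image modulo the radical. The elements of $\Omega$ are exactly the blocks.

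If $b=0$ there is one block. Otherwise let $\mathcal T$ be the group generated by the $t_g$ on $\mathbb F_2^{2b}$. Every nonzero vector pairs nontrivially with some generator. So a nonzero invariant subspace contains a generator, hence all of $\Omega$, and $\mathcal T$ is irreducible. For the same reason, $\Omega=\{x\neq0:t_x\in\mathcal T\}$.

McLaughlin's theorem [13] states that an irreducible subgroup of $\mathrm{Sp}_{2b}(2)$ generated by transvections is $\mathrm{Sp}_{2b}(2)$, $\mathrm O^\pm_{2b}(2)$, or a symmetric group $S_m$ with $m\in\{2b+1,2b+2\}$ whose transpositions act as transvections. This leaves two cases.

- **Case I.** $\Omega$ consists of all nonzero vectors, or of all $x$ with $\phi(x)=1$ for a quadratic form $\phi$ that polarises to the symplectic form. In particular $|\Omega|\ge2^{b-1}(2^b-1)$.
- **Case II.** $\Omega$ is labelled by the pairs from $m\ge3$ points. Two elements anticommute exactly when their pairs share one point.

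### 5.2 The gradient estimator

Apply the map $J$ of (1) and the Clifford unitary above. For a Pauli observable, $J$ is the original circuit followed by a controlled-$\mathcal H$. Measure $\sigma_x$ on the extra qubit, and measure the syndrome register.

On each remaining register, apply Lemma 2. In Case I, measure a uniformly random stabiliser basis, so that $1/p=2^b+1$. In Case II, measure a uniformly random maximum matching of the $m$ points, so that $1/p\le m$. By symmetry, all commuting pairs are equally likely in both cases. For $b=0$ take $p=1$. We always have $1/p\le3\sqrt D$.

Given the syndrome, $X_j=\sum_{Q\in\Omega}x_QQ$ acts on a single register. It is conjugate to a Pauli product, so $X_j^2=I$ and $|x|=1$. The second term of (3) vanishes, and the second moment is exactly $1/p$. By (2), $v(\mathcal G)\le12\sqrt D$.

We need not compute the $X_j$ separately. For each register form the operator $R=p^{-1}\sum_{Q\in\mathcal A}o_QQ$. The estimate of $X_j$ is

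$$\tau(X_jR)=\tau\big(G_j\,W_j^\dagger RW_j\big),$$

with all gates restricted to the observed syndrome. So we propagate $R$ backwards through the circuit. Each gate rotates pairs among at most $D$ coefficients. Its derivative estimate is one of those coefficients, times 2 and the measured signs.

This pass takes $O(nD)$ operations. Forming the operators $R$ takes $O(ND)$, finding the signs of the generators takes $O(N|\mathcal G|)$, and sampling and compiling the Clifford circuit takes $O(N^3)$. This proves (a).

### 5.3 Hard circuits

Let $Q_0$ be a generator of the component that anticommutes with $\mathcal H$. If $t<4$, the circuit with the single gate $Q_0$ has $v(\Gamma')\ge\|\Gamma'_1\|^2\ge1$. So assume $t\ge4$.

The *sign matrix* of a set of Pauli products has entry $+1$ for commuting pairs, including the diagonal, and $-1$ otherwise. We first find a set $\Omega_0\subseteq\Omega$ of size $\operatorname{poly}(N,t)$ whose elements anticommute with $Q_0$, and a bound $\Lambda$ on the largest eigenvalue of its sign matrix, such that

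$$|\Omega_0|/\Lambda\ge t/16.\tag{8}$$

In Case II, let $Q_0$ have label $\{1,2\}$ and take the pairs $\{1,f\}$ with $f\ge3$. Since $D\ge16$, there are $m-2\ge\sqrt D$ of them. They mutually anticommute, so $\Lambda=2$.

In Case I, choose $s\ge2$ with $t/2<2^s\le t$, so that $s\le b$. Choose a nondegenerate subspace of dimension $2s$ containing $Q_0$. Let $\Omega_0$ consist of the elements of $\Omega$ in this subspace that anticommute with $Q_0$.

The subspace has $4^s/2$ vectors that anticommute with $Q_0$. If $\Omega$ is defined by $\phi$, then $(-1)^{\phi(x)}$ and $(-1)^{\phi(x)+\langle x,Q_0\rangle}$ each sum to $\pm2^s$ over the subspace. In either case

$$|\Omega_0|\ge4^s/4-2^s/2\ge4^s/8 .$$

The sign matrix is a principal submatrix of a symmetric Hadamard matrix of order $4^s$. We can take $\Lambda=2^s$, which gives (8).

Each element of $\Omega_0$ is the image of a Pauli product $P=gQ_0g^\dagger$, where $g$ is a product of $\operatorname{poly}(N)$ gates at angles $\pm\pi/4$. In Case II this holds because the orbit has only $O(N^2)$ elements. In Case I we have $b\ge3$ and use Eberhard's theorem [14, Thm. 1.2]. It states that $\mathrm{Sp}_{2b}(2)$ and $\mathrm O^\pm_{2b}(2)$ have diameter $b^{O(1)}$ for every generating set that contains a transvection.

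If at least half of these products $P$ anticommute with $\mathcal H$, keep those. Otherwise keep the ones that commute with $\mathcal H$ and conjugate them by $e^{-i\pi Q_0/4}$. This turns $P$ into $\pm iQ_0P$, which anticommutes with $\mathcal H$, and it preserves the sign matrix. We obtain $P_1,\dots,P_q$ with $q\ge|\Omega_0|/2$.

Concatenating segments as in Sec. 4 gives a circuit with $U=I$ and $\Gamma_j=2B_j$, where $B_j=iP_j\mathcal H$. Since $B_jB_l=P_jP_l$, the $B_j$ have the same sign matrix $S$ as the $P_j$, and $S\preceq\Lambda I$.

We bound their linear combinations by the Lovász-theta argument of [15]. For any state put $x_j=\langle B_j\rangle$ and $F_{jl}=x_jx_l\operatorname{Re}\langle B_jB_l\rangle$. The matrix $F$ is positive semidefinite and vanishes wherever $S_{jl}=-1$. Hence

$$|x|^4\le\Big\langle\Big(\sum_jx_jB_j\Big)^2\Big\rangle=\operatorname{tr}(SF)\le\Lambda|x|^2 .$$

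It follows that $\|\sum_jz_jB_j\|^2\le\Lambda|z|^2$. Since $\tau(B_j\Gamma_j')\ge1$, Lemma 1(d) gives $v(\Gamma')\ge q/\Lambda\ge t/32$. This proves (b). Choosing any suitable Pauli observable and $t=\sqrt D$ completes the proof of Theorem 3. ∎

### 5.4 The limit of expressivity

We can now answer the expressivity question of [1] in the measure used there.

**Corollary 3.** *The DLA of a Pauli gate set has dimension at most $96\,v(\mathcal G)\,2^N$. This is tight up to a constant factor at every scale $1\le v\le2^N$.*

*Proof.* The random basis of Sec. 5.2 diagonalises each Pauli product in the DLA with probability at least $1/(3\sqrt D)$. One basis diagonalises at most $2^N$ Pauli products. So the dimension is at most $3\sqrt D\,2^N\le96\,v(\mathcal G)\,2^N$.

For tightness, take the gate set of [2]: all products of $I$ and $Z$ on $N-b$ qubits, tensored with all non-identity Pauli products on $b$ qubits. It has $D=4^b-1$ and dimension $(4^b-1)2^{N-b}$. ∎

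## 6 Explicit examples

**Repeated blocks.** The two-block ansatz of [1] uses the odd-weight products of $Z$ together with $X^{\otimes N}$. Here $D=3$ and $p=1/3$. The second moment of our estimator is 12, however often the blocks are repeated. The method of [1] needs a number of circuits that grows linearly with the repetitions.

**Anticommuting generators.** For $N\ge2$, a set of $2N+1$ mutually anticommuting Pauli products has $D=(N+1)(2N+1)$, so $v=\Theta(N)$. By Corollary 2, this gate set does not have backpropagation scaling. A Pauli gate set generating $\mathfrak{su}(2^N)$ has $v=\Theta(2^N)$.

**Particle-conserving gates.** Take the generators $a_p^\dagger a_q+a_q^\dagger a_p$ and $i(a_p^\dagger a_q-a_q^\dagger a_p)$, with $p\neq q$, on the space of $\eta$ fermions in $m$ modes, where $0<\eta<m$. The DLA is $\mathfrak{su}(m)$, the highest weight is $\omega_\eta$, and $|G|^2=2$. Therefore

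$$v=\Theta(\min\{\eta,m-\eta\}).$$

The shot cost of orbital rotations is set by the number of electrons or holes, at any depth and any basis size. For $\eta$ bosons the highest weight is $\eta\omega_1$. After dividing the generators by $\eta$ to normalise them, $\kappa\le2/\eta^2$ and so $v=O(1)$.

**A universal gate set.** The case $\eta=1$, $m=2^N$ consists of all two-level rotations on $N$ qubits. Its DLA is $\mathfrak{su}(2^N)$ and yet $v=O(1)$. Thus Corollary 3 is special to Pauli generators. Two gate sets with the same DLA can differ exponentially in gradient cost.

## 7 Discussion

The lower bounds treat $V$ as a black box, cap the number of calls on every run, and require zero or small bias. They are consistent with shadow tomography [4], whose estimates are biased. They do not cover debiasing schemes for which only the expected running time is bounded. Small bias matters in training because it is what allows a few shots from each of many data points to be averaged.

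Theorems 2 and 3 classify gate sets, so they concern the hardest circuits over each set. A particular shallow circuit can be cheaper. If a circuit has $B$ segments over gate sets $\mathcal G_1,\dots,\mathcal G_B$, we can pick segment $i$ with probability proportional to $v(\mathcal G_i)$ and absorb the others into $V$ and $\mathcal H$. This gives $v(\Gamma)\le\sum_iv(\mathcal G_i)$. For layers of commuting gates the bound is $4B$, with no condition between the layers.

## 8 Outlook

Two questions remain. The measurement in Theorem 2 is optimal in shots, but we have implemented it efficiently only for Pauli gates. An efficient version for other gate sets of bounded $\kappa$ would give new deep models with cheap gradients. It would also be useful to know whether the exponent 4 in Theorem 1 can be lowered to 2.

## Appendix A: Proof of Lemma 1

(a) To estimate $A+A'$, measure $A$ with probability $s$ and divide the outcome by $s$. Otherwise measure $A'$ and divide by $1-s$. This gives $v(A+A')\le v(A)/s+v(A')/(1-s)$, and optimising $s$ proves subadditivity. The other claims follow by scaling the outcomes, transposing the POVM, multiplying by the measured value of the contraction, and discarding outcomes, respectively.

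(b) Use the POVM elements $L^\dagger\,dE\,L/\|L\|^2$ with outcomes $\|L\|^2y$. Assign the outcome 0 to the remaining element $I-L^\dagger L/\|L\|^2$.

(c) On $m$ bosonic modes let $\Pi(X)=\sum_{p,q}X_{pq}a_p^\dagger a_q$. Perform the coherent-state measurement, with outcome $z\in\mathbb C^m$, and report $y(X)=z^\dagger Xz-\operatorname{tr}X$. Then

$$\int y(X)\,dE=\Pi(X),\qquad\int y(X)^2dE=\Pi(X)^2+\Pi(X^2)+\operatorname{tr}X^2.\tag{9}$$

Indeed, by unitary covariance we may take $X$ diagonal. Equation (9) then follows from the one-mode identities $\int|z|^2dE=\hat n+1$ and $\int|z|^4dE=(\hat n+1)(\hat n+2)$. The operators in (9) preserve particle number, so (9) also holds after compression to any symmetric power of $\mathbb C^m$. For one particle, the second moment is $2X^2+\operatorname{tr}X^2\preceq3\operatorname{tr}X^2$.

(d) For any unbiased $E$,

$$\sum_j\tau(B_jA_j)=\int\tau\Big(\sum_jy_jB_j\,dE\Big)\le\sqrt\Lambda\int|y|\,\tau(dE).$$

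Now apply Cauchy–Schwarz to the probability measure $\tau(dE)$. ∎

## Appendix B: Proof of Lemma 3

For the unitary group, variances governed by the number of particles or rows appear in [16, 17]. Shadows for general representations are studied in [18]. Here we need a bound that is uniform over all simple algebras and all highest weights.

**Rank at most 8.** This case includes the exceptional algebras, and the dimension $d$ is at most 248. Choose $e$ uniformly from an orthonormal basis, measure $\pi(e)$ with outcome $o$, and report $y(X)=d\,o\,\langle e,X\rangle$. This is unbiased. Its second moment is at most

$$d\,|X|^2\sum_e\pi(e)^2=d^2\,\tau(\pi(X)^2)\le d^2w(X)^2 .$$

We used Schur's lemma and the fact that $\pi(X)$ is traceless.

From now on the algebra is classical, of rank $r>8$, with defining representation $\mathbb C^m$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$ in that representation. Note that $\operatorname{tr}X^2\le2|X|^2$.

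**Tensor representations.** Let $\mu$ be a partition with $h$ rows, and let $S_\mu$ be the corresponding irreducible representation of $\mathfrak u(m)$. By Pieri's rule, $S_\mu$ embeds in $\bigotimes_{f=1}^h\operatorname{Sym}^{\mu_f}\mathbb C^m$. Apply (9) to each factor and add the outcomes. The noise is $\Pi(X^2)+h\operatorname{tr}X^2$, where $\Pi$ now denotes the total action. On $S_\mu$, the largest eigenvalue of $\Pi(X^2)$ is

$$\sum_{f\le h}\mu_fs_f^2\le\mu_1s_1\sqrt{h\operatorname{tr}X^2}.$$

The noise on $S_\mu$ is therefore at most

$$\mu_1^2s_1^2+4h|X|^2.\tag{10}$$

The same bound holds on the dual of $S_\mu$, by replacing $X$ with $-X^T$.

**Spinors.** Embed $\mathfrak{so}(m)$ in $\mathfrak{so}(m')$, where $m'\in\{m,m+1\}$ is even. On the spinor space $\Delta$, the element $X$ acts as $\sum_{a<b}x_{ab}\,i\gamma_a\gamma_b$ for Majorana operators $\gamma_a$, with $|x|^2=|X|^2/4$. This operator is conjugate to a combination of $m'/2$ commuting bilinears with the same $|x|$. Its squared norm is thus at most $m'|x|^2/2$.

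Apply Lemma 2 with a uniformly random perfect matching. Then $1/p=m'-1$ and $p'/p^2=(m'-1)/(m'-3)$. By (3), the noise on $\Delta$ is $O(r|X|^2)$.

**Assembling $R_\lambda$.** For $\mathfrak{su}(m)$, split $\lambda=\sum_im_i\omega_i$ into the terms with $i\le m/2$ and the rest. This embeds $R_\lambda$ in $S_\mu\otimes S_\nu^*$. By the table in Sec. 4, each of $\mu$ and $\nu$ has at most $2\ell(\lambda)$ rows.

For the other types, write $\lambda=(\lambda_1\ge\dots\ge\lambda_r\ge0)$ in standard coordinates, applying the diagram automorphism in type $D$ if necessary. Put $\mu_f=\lfloor\lambda_f\rfloor$. In a basis where the positive root vectors are upper triangular, the highest-weight vector of $S_\mu$ is also a highest-weight vector of weight $\mu$ for our algebra. So $R_\lambda\subseteq S_\mu$ if the $\lambda_f$ are integers, and $R_\lambda\subseteq S_\mu\otimes\Delta$ otherwise. The table shows that $\mu$ has at most $4\ell(\lambda)$ rows. If $\Delta$ is needed, then a spin weight occurs in $\lambda$, so $r\le4\ell(\lambda)$.

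It remains to bound the first term of (10). Conjugate $X$ into the dominant chamber and let $\alpha$ be the highest root. Both $\lambda$ and its reflection $\lambda-\langle\lambda,\alpha^\vee\rangle\alpha$ are weights of $R_\lambda$. Hence

$$w(X)\ge\langle\lambda,\alpha^\vee\rangle\,\alpha(X).$$

The highest root is $e_1-e_m$ in type $A$, $e_1+e_2$ in types $B$ and $D$, and $2e_1$ in type $C$. In each case $\alpha(X)\ge s_1$ and $\langle\lambda,\alpha^\vee\rangle\ge\mu_1$. In type $A$ the latter is also at least $\nu_1$. So the first term of (10) is at most $w(X)^2$.

Adding the noises of the at most two factors and compressing to $R_\lambda$ gives $O(\ell(\lambda)|X|^2+w(X)^2)$, as claimed. ∎
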